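# QUASIBARRIER FUNCTIONS AND THE MINIMAX PSEUDO-REGRET OF BANDIT LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

In each of $N$ rounds an adaptive adversary chooses an affine objective with values in $[-1,1]$ on a fixed convex body $K\subset R^n$. Only its value at one selected point is observed. We bound the minimax pseudo-regret $R_N$ from both sides, with leading constant one, in terms of the least height $q(\varepsilon)$ of a convex function satisfying a Hessian inequality on $(1-\varepsilon)K$. It follows that $R_N\sim q(N^{-1/2})\sqrt N$ as $N\to\infty$ outside a set of logarithmic density zero, and that $R_N/\sqrt N$ always tends to $q(0)\le\infty$. Thus $R_N=O(\sqrt N)$ exactly when the inequality has a bounded solution on the interior of $K$. Every such solution is a quasibarrier function, and one of least height gives an asymptotically optimal method. For the cube, $R_N\sim n\sqrt N$. For ellipsoids with $n\ge2$, $R_N\sim(n-1)\sqrt{\frac12N\ln N}$, and no body is asymptotically worse. Intermediate orders, such as $\sqrt{N\ln\ln N}$, occur in the plane.

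## 1 Introduction

A parametric interior point method [2] minimizes an objective $f$ over a convex body $K$ by means of the *transformation functions*

$$T_k(x)=f(x)+r_kG(x),\qquad r_1>r_2>\dots>0 .$$

Hamala [1] divided the functions $G$ into two classes:

(B) *barrier functions*, which tend to $+\infty$ at the boundary of $K$;

(Q) *quasibarrier functions*, for which every boundary point can be approached so that $G$ has a finite limit and the difference quotient tends to $-\infty$.

He showed that the second class converges faster with respect to $r_k$, and that for $G\le0$ the number $\min T_k$ is a lower bound on the optimal value. Speed with respect to a freely chosen parameter does not decide which $G$ is best. We settle this question in a setting where all methods have a common measure of cost, that of *bandit linear optimization*. Round $k=1,\dots,N$ is as follows.

Step 1. An adversary, who knows $y_1,\dots,y_{k-1}$, secretly chooses an affine function $f_k:K\to[-1,1]$.

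Step 2. The method chooses $y_k\in K$, using its earlier observations and a private random seed.

Step 3. The method observes and pays the number $f_k(y_k)$.

All rules are Borel. The *minimax pseudo-regret* is

$$R_N=\inf_{\text{method}}\ \sup_{\text{adversary}}\ \max_{z\in K}\ E\sum_{k=1}^N[f_k(y_k)-f_k(z)]. \tag{1}$$

We call the expectation in (1) simply the regret.

Abernethy, Hazan and Rakhlin [3] applied barrier transformation functions to this problem. For linear objectives, Bubeck, Cesa-Bianchi and Kakade [5] obtained the bound $O(n\sqrt{N\ln N})$ on every body, and lower bounds of order $n\sqrt N$ are known on particular bodies [4], [6]. On the simplex the logarithm is removed by the square root quasibarrier, known there as the Tsallis entropy [7], [8]. Shamir [6] points out that the attainable regret on a general domain has not been characterized.

When the whole of $f_k$ is observed, a suitable $G$ is known to be optimal up to logarithmic or constant factors [9], [10]. General bounds for bandit feedback are given in [11], [12], and differential equations have been used for related games in [13], [14]. We know of no earlier result giving the leading constant of (1) for a general body.

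We consider three questions.

*Question 1.* What is the asymptotic value of $R_N$ for a given $K$, and does a transformation method attain it?

*Question 2.* For which $K$ is $R_N=O(\sqrt N)$?

*Question 3.* Which bodies are the hardest, and what other orders of growth occur?

In the *first phase* we turn a solution of a Hessian inequality into a transformation method. In the *second phase* we proceed backwards and construct a solution from the value of the game. Neither passage loses a constant factor. Question 3 then becomes a problem of calculus.

The body $K$ is fixed throughout, and $N\to\infty$. Our lower bounds use both the adaptivity of the adversary and the constant term of $f_k$. We make no claim about the cost of computing $G$.

## 2 The Class of Admissible Functions

Let $K^0$ be the interior of $K$, and assume $0\in K^0$. For $0\le\varepsilon<1$ put $K_\varepsilon=(1-\varepsilon)K$.

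For $x\in K^0$ let $\mathcal C(x)$ be the set of covariance matrices of probability measures on $K$ with mean $x$. This set is convex and compact. For a positive definite matrix $H$ define

$$S(x,H)=\min\{\operatorname{tr}(H^{-1}C^{-1})\mid C\in\mathcal C(x),\ C\succ0\}, \tag{2}$$

and put $S(x,H)=+\infty$ for singular $H\succeq0$.

A convex function $G$ has a second order Taylor expansion almost everywhere. The resulting matrix $\nabla^2G$ is the density of the absolutely continuous part of the distributional Hessian, and the singular part is positive semidefinite [16].

**Definition.** A convex function $G:K_\varepsilon^0\to R$ is *admissible* if

$$S(x,\nabla^2G(x))\le-G(x)\quad\text{for almost all }x\in K^0_\varepsilon. \tag{A}$$

Its *height* is $\sup(-G)$. We denote by $q(\varepsilon)$ the infimum of the heights of admissible functions on $K_\varepsilon^0$.

In (A), the function $S$ always refers to the whole body $K$. Clearly $G\le0$, and $q$ is nonincreasing. The answers to our questions are the following.

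Q1. Up to factors $1+o(1)$, the ratio $R_N/\sqrt N$ lies between $q(N^{-1/2}\ln^2N)$ and $q(N^{-1/2}\ln^{-2}N)$. A transformation method attains the upper bound (Theorems 7, 10 and 11).

Q2. $R_N=O(\sqrt N)$ if and only if $K^0$ carries a bounded admissible quasibarrier function (Theorem 11). All polytopes do, and so do some other bodies (Section 7).

Q3. For $n\ge2$, ellipsoids are asymptotically the hardest bodies (Theorem 13). For plane bodies inscribed in a circle, the order of $R_N$ is determined by the packing numbers of the extreme points (Theorem 14).

The letter $c$ denotes positive constants, not always the same, which depend only on $K$ (and in Section 5 on $\gamma$). Statements for large $N$ are uniform in the points and functions involved.

As an auxiliary tool we fix a self-concordant barrier $\Phi\ge0$ for $K$, and write $\|h\|_x^2=h^T\nabla^2\Phi(x)h$. Such a barrier exists and has the following properties [15, Chapter 2].

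(F1) If $\|h\|_x\le1$, then $x+h\in K$. If $\rho=\|h\|_x<1$, then $(1-\rho)\|\cdot\|_x\le\|\cdot\|_{x+h}\le(1-\rho)^{-1}\|\cdot\|_x$.

(F2) $|D^3\Phi(x)[h,h,h]|\le2\|h\|_x^3$.

(F3) On $K_\varepsilon$, $0<\varepsilon\le\frac12$, we have $\Phi\le c\ln(1/\varepsilon)$ and $\nabla^2\Phi\preceq c\varepsilon^{-2}I$.

The uniform measure on the $2n$ endpoints of the axes of the ellipsoid $\{y\mid\|y-x\|_x\le1\}$ has covariance $\nabla^2\Phi(x)^{-1}/n$. Hence

$$S(x,\nabla^2\Phi(x))\le n^2. \tag{3}$$

## 3 Existence and Regularization of Admissible Functions

**Lemma 1.** Let $x\in K^0$.

a) $S(x,\cdot)$ is convex, lower semicontinuous, nonincreasing and homogeneous of degree $-1$.

b) If $\|x'-x\|_x\le\rho<1$, then $S(x',H)\le S(x,H)/(1-\rho)$.

c) Let $H\succ0$, $s=S(x,H)$, and let $C$ attain the minimum in (2). Then $H\succeq C^{-1}/s$, and there is an affine function $a$ such that

$$a(x)=s,\qquad (y-x)^TC^{-1}H^{-1}C^{-1}(y-x)\le a(y)\quad(y\in K). \tag{4}$$

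If $x\in K_\varepsilon$ with $\varepsilon>0$, then $a\le cs/\varepsilon$ on $K$.

**Proof.** a) The trace in (2) is the value of the quadratic form $H^{-1}\otimes C^{-1}$ at a fixed vector. Along a line in the variables $(H,C)$, the second derivative of this matrix is congruent to

$$2(X^2\otimes I+X\otimes Y+I\otimes Y^2)$$

with symmetric $X,Y$. This is positive semidefinite, since $X\otimes I$ and $I\otimes Y$ commute. So the trace is jointly convex, a fact due to Ando [17], and its minimum over $C$ is convex. Lower semicontinuity at singular matrices follows from $S\ge\operatorname{tr}H^{-1}/c$. The other statements are immediate.

b) By (F1), $x'=(1-\rho)x+\rho z$ with $z\in K$. If $\mu$ has mean $x$ and covariance $C$, then $(1-\rho)\mu+\rho\delta_z$ has mean $x'$ and covariance $\succeq(1-\rho)C$.

c) The eigenvalues of $H^{-1}C^{-1}$ are positive and have sum $s$. This gives the first statement.

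Put $Q=C^{-1}H^{-1}C^{-1}$. The optimality condition for (2) is $\operatorname{tr}QC'\le\operatorname{tr}QC=s$ for all $C'\in\mathcal C(x)$. Thus the concave envelope on $K$ of $y\mapsto(y-x)^TQ(y-x)$ equals $s$ at $x$. Take for $a$ its supporting affine function at this interior point.

If $x\in K_\varepsilon$, then $a\ge0$ gives $\varepsilon a(0)\le s$. Since $-K\subset cK$, it also gives $a\le c\,a(0)$ on $K$. Q.E.D.

**Lemma 2** (Square root rule). Let $\Psi$ be convex on $K_\varepsilon^0$, with $-M\le\Psi\le0$ and $S(x,\nabla^2\Psi)\le\sigma$ almost everywhere. Then $G=-\sqrt{-2\sigma\Psi}$ is admissible, so that $q(\varepsilon)\le\sqrt{2\sigma M}$. Furthermore,

$$1/c\le q(\varepsilon)\le c\sqrt{\ln(1/\varepsilon)}\qquad(0<\varepsilon\le\tfrac12). \tag{5}$$

**Proof.** The function $\Psi$ is nonconstant, hence negative. Now $G$ is an increasing convex function of $\Psi$, and $\nabla^2G\succeq(\sigma/|G|)\nabla^2\Psi$. This gives (A).

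The upper bound in (5) follows by taking $\Psi=\Phi-\max_{K_\varepsilon}\Phi$ and using (3) and (F3). For the lower bound, Lemma 1c shows that an admissible function of height $M$ has Hessian $\succeq I/(cM)$. Its oscillation on $K^0_{1/2}$ is therefore at least $1/(cM)$, and it is at most $M$. Q.E.D.

We next smooth a convex function on the scale of the local norm. Fix a random vector $\zeta$ with a smooth even density supported in the unit ball. For $u\in K^0$ and $0<\delta\le\frac18$ put

$$\zeta_u=\nabla^2\Phi(u)^{-1/2}\zeta,\qquad G_u(x)=E\,G(x+\delta\zeta_u),\qquad B_u=\{x\mid\|x-u\|_u\le\tfrac14\}.$$

Since $u+h=\frac12u+\frac12(u+2h)$, property (F1) implies

$$u\in K^0_{2\varepsilon},\quad\|h\|_u\le\tfrac12\quad\Rightarrow\quad u+h\in K^0_\varepsilon. \tag{6}$$

**Lemma 3.** Let $G$ be convex on $K_\varepsilon^0$.

a) Suppose $|G|\le M$ and $u\in K^0_{2\varepsilon}$, and measure lengths by $\|\cdot\|_u$. Then $G$ is $cM$-Lipschitz within distance $\frac38$ of $u$. On $B_u$ we have $0\le G_u-G\le cM\delta$, and the derivatives of $G_u$ of order $j=2,3$ are bounded by $cM\delta^{-j}$.

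b) Suppose $G$ is admissible, $x\in B_u$, and $\{y\mid\|y-x\|_u\le\delta\}\subset K_\varepsilon^0$. Then

$$S(x,\nabla^2G_u(x))\le|G(x)|/(1-2\delta).$$

**Proof.** a) By (6), $G$ is convex and bounded on the ball of radius $\frac12$ about $u$. This gives the Lipschitz bound, and hence $G_u-G\le cM\delta$. Jensen's inequality gives $G\le G_u$. For the derivatives, differentiate the kernel.

b) Put $x'=x+\delta\zeta_u$. Then $\nabla^2G_u(x)\succeq E\nabla^2G(x')$ and $\|x-x'\|_{x'}\le2\delta$. By Lemma 1a, b,

$$S(x,\nabla^2G_u(x))\le E\,S(x,\nabla^2G(x'))\le\frac{-E\,G(x')}{1-2\delta}\le\frac{-G(x)}{1-2\delta}.$$

Q.E.D.

**Corollary 4.**

a) If $q(\varepsilon)$ is finite, it is attained. Moreover, $q(\varepsilon)\to q(0)$ as $\varepsilon\downarrow0$.

b) Let $G$ be admissible, let $\psi$ be of class $C^2$, and let $G+\psi$ have a local maximum at $x$. Then $-\nabla^2\psi(x)\succ0$ and $S(x,-\nabla^2\psi(x))\le-G(x)$.

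**Proof.** a) Take admissible functions with bounded heights on a constant or increasing sequence of domains. A subsequence converges locally uniformly to a convex function $G$ on their union. For fixed small $\delta$ and $u=x$, the inequality of Lemma 3b passes to the limit. Now let $\delta\downarrow0$. Wherever $G$ has a second order expansion, $\nabla^2G_x(x)\to\nabla^2G(x)$. So $G$ is admissible, and both statements follow.

b) Subtracting $|\cdot-x|^4$ from $\psi$ makes the maximum strict. For $u=x$ and $\delta\downarrow0$, the function $G_u+\psi$ has local maximum points $x_\delta\to x$. At these points $-\nabla^2\psi\succeq\nabla^2G_u$. Apply Lemma 3b and pass to the limit by Lemma 1a, b. Q.E.D.

**Lemma 5.** A bounded admissible function on $K^0$ is a quasibarrier function.

**Proof.** Let $M$ be its height and $\bar y$ a boundary point. Take a nonconstant affine $g:K\to[0,1]$ with $g(\bar y)=0$. Under any measure with mean $x$, the variance of $g$ is at most $g(x)$. By Lemma 1c,

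$$\nabla^2G\succeq\nabla g\nabla g^T/(Mg).$$

Thus $G-M^{-1}g\ln g$ is convex and bounded. Along the segment from $0$ to $\bar y$ it has a finite limit, and its difference quotients at $\bar y$ are bounded above. Those of $g\ln g$ tend to $-\infty$. Q.E.D.

From now on, in connection with the horizon $N$, we put

$$w=N^{-1/100},\qquad\delta=w^2.$$

The next lemma joins the local smoothings into one function. Smoothing a convex differential inequality is an idea of Krylov [18], and joining by a maximum goes back to Richberg [19].

**Lemma 6.** Let $1/N\le\varepsilon\le\frac18$, and let $G$ be convex on $K^0_\varepsilon$ with $|G|\le\ln N$. For $x\in K^0_{4\varepsilon}$ define

$$P_u(x)=G_u(x)-w\|x-u\|_u^2+4w\Phi(x)-\sqrt w,\qquad \hat G(x)=\max_{u:\,x\in B_u}P_u(x).$$

Call $u$ *active* at $x$ if it attains the maximum, and put $H_u=\nabla^2G_u(x)+w\nabla^2\Phi(x)$. For large $N$:

a) $\hat G$ is convex, and $G-\sqrt w\le\hat G\le G$.

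b) An active $u$ satisfies $\|x-u\|_u=o(1)$. If $\hat G$ has a second order expansion at $x$, then $\nabla^2\hat G(x)\succeq H_u$.

c) For each subgradient $p$ of $\hat G$ at $x$ there is a convex combination $H$ of the matrices $H_u$, with $u$ active, such that

$$\hat G(x+h)\ge\hat G(x)+p^Th+\tfrac{1-w}2\,h^THh \tag{7}$$

whenever $\|h\|_x\le w^{10}$ and $x+h\in K^0_{4\varepsilon}$.

**Proof.** If $x\in B_u$, then $\|u-x\|_x\le\frac13$, so $u\in K^0_{2\varepsilon}$ by (6). Hence Lemma 3a applies and the maximum is attained. The bounds in a) follow from Lemma 3a and (F3). Comparison with $u=x$ shows that an active $u$ has $\|x-u\|^2_u\le cw\ln N$.

Fix $x_0$. On the set $\|x-x_0\|_{x_0}\le\frac1{20}$, the maximum can therefore be taken over the fixed compact set $\|u-x_0\|_{x_0}\le\frac1{10}$. For all such pairs $\|x-u\|_u\le\frac16$. Thus $\nabla^2\Phi(u)\preceq\frac{36}{25}\nabla^2\Phi(x)$, and $\nabla^2P_u(x)\succeq H_u\succ0$. So $\hat G$ is locally a maximum of convex functions, and each active $P_u$ touches it from below. This proves a) and b).

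By the subdifferential formula for a maximum, $p$ is a convex combination of the active gradients $\nabla P_u(x)$. By Lemma 3a and (F2), the remainder after the quadratic Taylor polynomial of $P_u$ is at most

$$c(\ln N)\,w^{-6}\|h\|_x^3\le\tfrac12w^2\|h\|_x^2\le\tfrac12w\,h^TH_uh .$$

Averaging the inequalities $\hat G(x+h)\ge P_u(x+h)$ gives (7). Q.E.D.

## 4 The Regret of the Transformation Method

Let $G$ be admissible on $K^0_\varepsilon$, and let $\hat G$ be given by Lemma 6. Put $L_0=0$ and

$$T_k(x)=L_k^Tx+r_k\hat G(x),\qquad r_k=\sqrt{N-k+N^{9/10}}.$$

Round $k+1$ of the method is as follows.

Step 1. Find the minimum point $x^k$ of $T_k$ on $K_{5\varepsilon}$. Choose a subgradient $p$ of $\hat G$ at $x^k$ with $(L_k+r_kp)^T(z-x^k)\ge0$ for all $z\in K_{5\varepsilon}$, and take $H$ from Lemma 6c.

Step 2. Draw $y_{k+1}$ from a measure with mean $x^k$ whose covariance $C$ attains $S(x^k,H)$.

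Step 3. Put $d=f_{k+1}(y_{k+1})\,C^{-1}(y_{k+1}-x^k)$ and $L_{k+1}=L_k+d$.

The sets of possible choices are compact and have closed graphs, so the choices can be made measurably. The estimate $d$ is of the usual type [3], [4], [5].

**Theorem 7** (Upper bound). Let $N^{-3/5}\le\varepsilon\le\frac18$, and let $G$ have height $M\le\ln N$. The regret of this method is at most $(M+o(1))\sqrt N+10\varepsilon N$. In particular,

$$R_N\le(q(\varepsilon)+o(1))\sqrt N+10\varepsilon N .$$

**Proof.** Condition on the first $k$ rounds. Write $x=x^k$, $r=r_k$, $s=S(x,H)$ and $\Delta=r_k-r_{k+1}$, so that $1/(2r)\le\Delta\le1/r$. Lemmas 1a and 3b give $s\le(1+w)|G(x)|$. By the definition of $d$ and Lemma 1c,

$$E\,d=\nabla f_{k+1},\qquad E\,d^TH^{-1}d\le s,\qquad d^TH^{-1}d\le cs/\varepsilon\le N^{0.61}. \tag{8}$$

Let $x+h\in K_{5\varepsilon}$ and $\|h\|_x\le w^{10}$. Lemmas 3a and 6a give $|\hat G(x+h)-G(x)|\le2\sqrt w$. By (7),

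$$T_{k+1}(x+h)\ge T_k(x)+d^Tx+\Delta\big(|G(x)|-2\sqrt w\big)+d^Th+\tfrac{(1-w)r}2\,h^THh . \tag{9}$$

For $h=0$ the two sides differ by less than 1. If $\|h\|_x=w^{10}$, then $h^THh\ge N^{-0.21}$. Since $r\ge N^{0.45}$, (8) shows that the last two terms of (9) then have sum greater than 1. By convexity of $T_{k+1}$ we conclude that $\|x^{k+1}-x\|_x\le w^{10}$.

Thus (9) applies at $x^{k+1}$. Its last two terms have sum at least $-d^TH^{-1}d/(2(1-w)r)$. In expectation this cancels the term $\Delta|G(x)|$ up to a small error, and we obtain

$$E\,T_{k+1}(x^{k+1})\ge T_k(x^k)+E\,\nabla f_{k+1}^Ty_{k+1}-c\sqrt w/r_k .$$

Sum over $k$, using $\sum_{k<N}1/r_k\le2\sqrt N$ and $T_0(x^0)\ge-r_0(M+\sqrt w)$. As in [1, Corollary 2b], the sign $\hat G\le0$ gives $T_N(x^N)\le L_N^Tz$ for every $z\in K_{5\varepsilon}$. Therefore

$$E\sum_{k=1}^N\nabla f_k^T(y_k-z)\le r_0(M+\sqrt w)+c\sqrt{wN}=(M+o(1))\sqrt N .$$

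Replacing a point $z\in K$ by $(1-5\varepsilon)z$ changes each $f_k(z)$ by at most $10\varepsilon$. The last statement follows from (5) and Corollary 4a. Q.E.D.

## 5 A Lower Bound for Arbitrary Methods

**Definition.** A *scenario* of length $k$ consists of a hidden random element $\omega$, a *target* $X(\omega)\in K$, and an adversary whose rules depend on $\omega$. The element $\omega$ is independent of the seed of the method. The *value* of the scenario is

$$\inf_{\text{method}}E\sum_{t=1}^k[f_t(y_t)-f_t(X)].$$

Let $V_k(x)$ be the supremum of the values of scenarios of length $k$ with $EX=x$.

**Lemma 8.**

a) $V_k$ is concave, and $0\le V_k\le R_k$.

b) Suppose a scenario of length $l$ has value at least $v$, and its target $X$ lies in a compact subset of $K^0$. Then

$$V_{l+k}(EX)\ge v+E\,V_k(X).$$

**Proof.** a) Zero objectives give $V_k\ge0$. Conditioning on $\omega$ gives $V_k\le R_k$. Choosing at random between two scenarios gives concavity.

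b) Round $X$ at random to a nearby point $X'$ of a fine finite grid, so that $E[X'\mid\omega]=X$. Run the given scenario. Then run an independent, nearly optimal scenario for $V_k(X')$, and use its target for all $l+k$ rounds.

Given the first stage, this target has conditional mean $X$. The objectives are affine, so the first stage contributes at least $v$. Given $X'$, the observations of the first stage act in the second stage only as a random seed. So the second stage contributes nearly $EV_k(X')$. It remains to refine the grid and use the continuity of $V_k$ on $K^0$. Q.E.D.

The next lemma supplies a scenario whose value has the same constant as (2). Its objectives carry the current estimation error of a hidden vector, as in the feedback code of Schalkwijk and Kailath [20]. The affine function from (4) makes the method pay for the information it obtains.

**Lemma 9.** Let $0<\gamma<\frac1{10}$. There exist $t_\gamma>0$ and a bounded random vector $\theta$, with mean $0$ and covariance $I$, having the following property.

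Let $x,H,s,C,a$ be as in Lemma 1c, and put $A=H^{-1}C^{-1/2}$. Suppose that $\eta>0$, $\|x'-x\|_x\le\gamma$, $X=x'+\eta A\theta$ takes values in $K$, and the integer $l$ satisfies

$$\eta\max_Ka+\|C^{-1}\|^{1/2}\le t_\gamma\sqrt l . \tag{10}$$

Then some scenario of length $l$ with target $X$ has value at least $(1-3\gamma)\,\eta s\sqrt l$.

**Proof. I.** *The noise.* Let $\alpha=\gamma/4$, and let $\xi$ have density $p_0(z)\propto(1-z^2)^{\alpha-1}$ on $(-1,1)$. Then $E\xi^2=1/(1+2\alpha)$. Put $\kappa=(1+2\alpha)/(2\alpha)$.

For $|\kappa D|<\frac12$, the map $z\mapsto z+\kappa D(1-z^2)$ is a diffeomorphism of $[-1,1]$. The image of $\xi$ has mean $D$. Denote its density by $p_D$. At the image of $z$, the ratio $p_D/p_0$ equals

$$\frac{\big[(1-\kappa D(1+z))(1+\kappa D(1-z))\big]^{1-\alpha}}{1-2\kappa Dz}.$$

So this ratio is smooth and positive up to the endpoints. At $D=0$ the score is $(1+2\alpha)z$, and the Fisher information is $1+2\alpha$. By continuity, the information is at most $1+\gamma$ for $|D|\le D_0$, with some $0<D_0<1/(2\kappa)$.

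Let $\theta$ have a smooth, even, compactly supported density, covariance $I$, and Fisher information matrix $\preceq(1+\gamma)I$. Such a density is obtained by multiplying the Gaussian density by the square of a wide smooth radial cutoff, normalizing and rescaling.

**II.** *The scenario.* Put $v(y)=C^{-1/2}(y-x)$ and $B=C^{-1/2}H^{-1}C^{-1/2}$. Then

$$\operatorname{tr}B=s,\qquad v(y)^TBv(y)\le a(y),\qquad v(X)=v(x')+\eta B\theta. \tag{11}$$

For $1\le t\le l$ define

$$\beta=\sqrt{\frac{1-\gamma}{l}},\qquad j_t=1+\sum_{i<t}b_i^2,\qquad b_t=\beta j_t,\qquad \lambda_t=\frac{\eta\, b_t^2}{1+\gamma}\sum_{t<i\le l}\frac{b_i}{j_i^2}.$$

Since $1/j_{t+1}\ge1/j_t-\beta^2$, we have $j_t\le1/\gamma$. Hence $b_t\le c/\sqrt l$ and $\lambda_t\le c\eta/\sqrt l$. Changing the order of summation gives $\sum\lambda_t\le\eta\sqrt l$.

The hidden element is $(\theta,\xi_1,\dots,\xi_l)$, where the $\xi_t$ are independent copies of $\xi$. The objectives are

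$$f_t(y)=\xi_t+\kappa(1-\xi_t^2)D_t(y),\qquad D_t(y)=\lambda_ta(y)-b_t(\theta-m_t)^Tv(y).$$

Here $m_t$ is the posterior mean of $\theta$ given the points and observations of the first $t-1$ rounds. Bayes' formula defines it recursively as a function of these data, independently of the method. For small $t_\gamma$, condition (10) gives $|D_t|\le D_0$ on $K$. So $f_t$ is affine with values in $[-1,1]$.

**III.** *The value.* Fix a method. Put

$$a_t=Ea(y_t),\qquad\Sigma_t=E(\theta-m_t)(\theta-m_t)^T.$$

The vector $\theta-m_t$ has conditional mean zero given the past observations and $y_t$. By (11),

$$E[f_t(y_t)-f_t(X)]=\lambda_t\big(a_t-a(x')\big)+\eta\, b_t\operatorname{tr}B\Sigma_t . \tag{12}$$

We bound $\Sigma_t$ by the argument of van Trees (see [21]). Let $Z_t$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the first $t-1$ observations, given the seed. It is the score of the prior plus a sum of martingale differences. Therefore

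$$EZ_tZ_t^T\preceq(1+\gamma)J_t,\qquad J_t=I+\sum_{i<t}b_i^2\,E\,v(y_i)v(y_i)^T.$$

Integration by parts gives $E(m_t-\theta)Z_t^T=I$. The Cauchy–Schwarz inequality then gives $(1+\gamma)\Sigma_t\succeq J_t^{-1}$. Since $J_t^{-1}\succeq2I/j_t-J_t/j_t^2$, (11) yields

$$(1+\gamma)\operatorname{tr}B\Sigma_t\ge\frac s{j_t}-\frac1{j_t^2}\sum_{i<t}b_i^2(a_i-s).$$

Insert this in (12) and sum over $t$. By the choice of $\lambda_t$, all the numbers $a_t$ cancel. The regret is thus at least

$$\frac{\eta s\,l\beta}{1+\gamma}-\big(a(x')-s\big)\sum_t\lambda_t .$$

Finally, $a$ is nonnegative at the point $x-(x'-x)/\gamma\in K$, so $a(x')-s\le\gamma s$. Since $\sqrt{1-\gamma}/(1+\gamma)\ge1-2\gamma$, the lemma follows. Q.E.D.

**Theorem 10** (Lower bound). Let $\varepsilon=\varepsilon_N\in(0,\frac12]$ satisfy $\varepsilon\sqrt N/q(\varepsilon)^2\to\infty$. Then

$$R_N\ge(1-o(1))\,q(\varepsilon)\sqrt N .$$

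**Proof.** Write $q=q(\varepsilon)$. By (5), for large $N$ we have $\varepsilon\ge N^{-1/2}$ and $1/c\le q\le c\sqrt{\ln N}$. It suffices to consider those $N$ for which $R_N\le q\sqrt N$.

**I.** Fix $0<\gamma<\frac1{10}$, and define the concave function

$$W(x)=\min_{1\le k\le N}\frac{V_k(x)+\gamma\sqrt N}{\sqrt k}. \tag{13}$$

Then $\gamma\le W\le R_N/\sqrt N+\gamma\le cq$. Consequently, a minimizing index in (13) always satisfies

$$k\ge N/(cq^2). \tag{14}$$

Apply Lemma 6 to $G=-W$, with $\varepsilon/4$ in place of $\varepsilon$. We claim that for large $N$, every $x\in K_\varepsilon^0$ and every $u$ active at $x$,

$$S(x,H_u)\le s:=W(x)/(1-9\gamma). \tag{15}$$

**II.** Suppose (15) fails. Then $S(x,H)=s$ for $H=\lambda H_u$ with some $\lambda>1$. By (3), $\lambda\le c/w$. Take $C,a,A$ as in Lemma 9, and let $Q=C^{-1}H^{-1}C^{-1}$.

Lemma 3a and (F3) give $\|H\|\le c(\ln N)w^{-5}\varepsilon^{-2}$. Since $K$ contains a ball, Lemma 1c gives $\|Q\|\le cs/\varepsilon$. As $Q\succeq C^{-2}/\|H\|$, we get

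$$\|C^{-1}\|\le(\|H\|\,\|Q\|)^{1/2}\le N^{0.78}.$$

Put $\tau=N^{-1/5}$ and $\eta=\sqrt\tau$. We have $H\succeq w\nabla^2\Phi(x)$ and $\operatorname{tr}A^THA=s$. Hence

$$\|\eta A\theta\|_x\le c\sqrt{\tau s/w}=o(1). \tag{16}$$

Let $\|x'-x\|_u\le\delta$, let $k$ attain the minimum in (13) at $x'$, and put $l=\lfloor\tau k\rfloor$. By (14),

$$l\ge N^{0.79},\qquad\frac{\eta\max_Ka}{\sqrt l}\le\frac{cq^2}{\varepsilon\sqrt N}\to0 .$$

So (10) holds. Lemmas 8b and 9 give

$$V_k(x')\ge(1-3\gamma)s\sqrt{\tau l}+E\,V_{k-l}(x'+\eta A\theta).$$

Add $\gamma\sqrt N$, divide by $\sqrt k$, and use (13). The result no longer contains $k$:

$$W(x')\ge(1-4\gamma)\tau s+\sqrt{1-\tau}\;E\,W(x'+\eta A\theta). \tag{17}$$

Average (17) over $x'=x+\delta\zeta_u$. This gives the same inequality at $x$ for the smooth function $W_u=-G_u$. Since $\nabla^2G_u(x)\preceq H$, Taylor's formula, Lemma 3a and (16) give

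$$E\,W_u(x+\eta A\theta)\ge W_u(x)-\tfrac12\tau s-c(\ln N)\,w^{-6}(\tau s/w)^{3/2}.$$

The last term is $o(\tau s)$, because $w^{-15/2}\sqrt\tau=N^{-1/40}$. Thus

$$W(x)\ge W_u(x)\ge(1-8\gamma-o(1))\,s .$$

This contradicts the definition of $s$ and proves (15).

**III.** By (15) and Lemma 6a, b, almost everywhere on $K_\varepsilon^0$ we have

$$S(x,\nabla^2\hat G(x))\le-\hat G(x)/(1-9\gamma).$$

Hence $\hat G/\sqrt{1-9\gamma}$ is admissible, and

$$q\sqrt{1-9\gamma}\le R_N/\sqrt N+\gamma+\sqrt w .$$

Since $\gamma$ is arbitrary and $q$ is bounded away from zero, the theorem follows. Q.E.D.

## 6 The Relation between the Minimax Regret and Quasibarrier Functions

**Theorem 11** (Main theorem). For every fixed convex body $K$, the minimax pseudo-regret (1) has the following properties as $N\to\infty$.

(i) $(1-o(1))\,q(N^{-1/2}\ln^2N)\le R_N/\sqrt N\le(1+o(1))\,q(N^{-1/2}\ln^{-2}N)$.

(ii) Outside a set of integers of logarithmic density zero,

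$$R_N\sim q(N^{-1/2})\sqrt N,$$

and the method of Section 4, with suitable $\varepsilon$ and $G$, has regret at most $(1+o(1))R_N$.

(iii) Without any exceptional set, $R_N/\sqrt N\to q(0)\in(0,\infty]$.

(iv) $R_N=O(\sqrt N)$ if and only if there is a bounded admissible quasibarrier function on $K^0$. In that case the method of Section 4, applied to such a function of least height with $\varepsilon=N^{-3/5}$, has regret at most $(1+o(1))R_N$.

**Proof.** (i) Follows from Theorems 7 and 10 and from (5).

(ii) Let $e_N\ge0$ be the logarithm of the ratio of the two values of $q$ in (i). Consider all sufficiently large $N\le N_1$. On the relevant range of $\varepsilon$, the monotone function $\ln q$ has total variation $O(\ln\ln N_1)$, by (5). A given $\varepsilon$ lies between the two arguments in (i) only for a set of $N$ with $\sum1/N=O(\ln\ln N_1)$. Therefore

$$\sum_{N\le N_1}e_N/N=O\big((\ln\ln N_1)^2\big).$$

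So the integers with $e_N>(\ln N)^{-1/2}$ contribute $o(\ln N_1)$ to $\sum_{N\le N_1}1/N$. For the remaining integers, both bounds in (i) are asymptotic to $q(N^{-1/2})$.

(iii) Use Theorem 7 with $\varepsilon=N^{-3/5}$, Theorem 10 with a fixed $\varepsilon$, and Corollary 4a.

(iv) Follows from (iii), Corollary 4a, Lemma 5 and Theorem 7. Q.E.D.

**Remark.** In analogy with the division of transformation functions in [1], we may say that a body is of *Q-type* if $q(0)<\infty$, and of *B-type* otherwise. On a body of B-type, no method of any kind has regret $O(\sqrt N)$, even along a subsequence of horizons.

**Remark.** We do not know whether the exceptional set in (ii) can be omitted in general. None is needed in the cases treated below.

## 7 Applications to Particular Feasible Sets

Let $Z\subset K$ be a finite set whose convex hull $P$ has an interior. For $x\in P$, let $\mathcal H(x)$ be the largest entropy of a probability measure on $Z$ with mean $x$. We use the standard properties of finite exponential families. The function $\mathcal H$ is continuous, concave and nonnegative, and its maximum is $\ln|Z|$. In the interior of $P$ it is smooth, and

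$$-\nabla^2\mathcal H(x)=C_0^{-1},$$

where $C_0\in\mathcal C(x)$ is the covariance of the maximizing measure. Thus $S(x,-\nabla^2\mathcal H)\le n$, and Lemma 2 gives

$$q(\varepsilon)\le\sqrt{2n\ln|Z|}\qquad\text{if }K_\varepsilon\subset P. \tag{18}$$

**Theorem 12.** For every polytope, $R_N/\sqrt N$ has a finite positive limit. For the cube $K=[-1,1]^n$ the square root quasibarrier

$$-\sum_{i=1}^n\sqrt{g_i(x)},\qquad g_i(x)=1-x_i^2,$$

is admissible and has least height. Hence $R_N\sim n\sqrt N$ for the cube.

**Proof.** The first statement follows from (18) and Theorem 11(iii).

On the cube, the product measure on the vertices with mean $x$ has covariance $\operatorname{diag}(g_i)$. The stated function has Hessian $\operatorname{diag}(g_i^{-3/2})$. So it satisfies (A), and its height is $n$.

Conversely, let $G$ be admissible on $K^0$. For $t>0$ put $\psi=\sum(\sqrt{g_i}+t\ln g_i)$. Its Hessian is diagonal, with $0<-\psi_{ii}\le g_i^{-3/2}+4tg_i^{-2}$. Every positive definite $C\in\mathcal C(x)$ has $(C^{-1})_{ii}\ge1/C_{ii}\ge1/g_i$. Hence

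$$S(x,-\nabla^2\psi)\ge\sum_i\frac{g_i}{\sqrt{g_i}+4t}\ge\psi-4nt .$$

The function $G+\psi$ attains its maximum in $K^0$. By Corollary 4b, this maximum is at most $4nt$. Evaluating at $0$ and letting $t\downarrow0$ gives $G(0)\le-n$. Q.E.D.

**Theorem 13.** Let $n\ge2$. For every convex body in $R^n$,

$$R_N\le(1+o(1))\,(n-1)\sqrt{\tfrac12N\ln N}.$$

For ellipsoids, $R_N\sim(n-1)\sqrt{\frac12N\ln N}$.

**Proof. I.** By the approximation theorem of Bronshtein and Ivanov [22], there is a set $Z$ with $K_\varepsilon\subset P\subset K$ and $|Z|\le c\varepsilon^{-(n-1)/2}$. We improve the factor $n$ in (18) to $n-1$ by adding a square root quasibarrier.

Let $\varrho$ be the gauge function of $K$. Fix $0<\beta<1$, and put

$$\Psi=-\mathcal H-\beta^{-2}\sqrt{1-\varrho}.$$

This function is convex. At almost every $x\in K_\varepsilon^0$, with $e=\nabla\varrho(x)$,

$$\nabla^2\Psi\succeq C_0^{-1}+\frac{ee^T}{4\beta^2(1-\varrho)} .$$

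Choose $t>0$ with $-tK\subset K$. Let $C_1$ be the covariance of the measure with mean $x$ on the two points $x/\varrho$ and $-tx/\varrho$. Then

$$e^TC_1e=(1-\varrho)(\varrho+t)\ge t(1-\varrho).$$

For $C=(1-\beta)C_0+\beta C_1$, all eigenvalues of $C^{1/2}\nabla^2\Psi\,C^{1/2}$ are at least $1-\beta$, and the largest is at least $t/(4\beta)$. Lemma 2 gives

$$q(\varepsilon)^2\le2\Big(\frac{n-1}{1-\beta}+\frac{4\beta}t\Big)\big(\ln|Z|+\beta^{-2}\big).$$

Since $\beta$ is arbitrary, $q(\varepsilon)\le(n-1+o(1))\sqrt{\ln(1/\varepsilon)}$ as $\varepsilon\downarrow0$.

**II.** By affine invariance, we may take the ellipsoid to be the unit ball. Put $g=1-|x|^2$. On the set $\{g\ge3\varepsilon\}\subset K_\varepsilon^0$ define

$$\psi=(n-1)\sqrt{\ln\frac g{3\varepsilon}}.$$

In the interior of this set, $-\nabla^2\psi$ is positive definite. It has the eigenvalue $(n-1)^2/(g\psi)$ on $n-1$ orthonormal vectors $e_i\perp x$. Every $C\in\mathcal C(x)$ has trace at most $g$, so for $C\succ0$

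$$\sum_ie_i^TC^{-1}e_i\ge\sum_i\frac1{e_i^TCe_i}\ge\frac{(n-1)^2}g .$$

Thus $S(x,-\nabla^2\psi)\ge\psi$.

Let $G$ be admissible on $K_\varepsilon^0$. Then $G+\psi\le0$ on the boundary of our set. By Corollary 4b, the same holds at any interior maximum point. Hence

$$q(\varepsilon)\ge\psi(0)=(n-1)\sqrt{\ln\frac1{3\varepsilon}}.$$

Both statements now follow from Theorem 11(i). Q.E.D.

**Theorem 14.** Let $Y$ be a closed subset of a circle of radius one, with at least three points, and let $K=\operatorname{conv}Y$. Let $\mathcal N(t)$ be the largest number of points of $Y$ at mutual distances at least $t$. Then, up to constant factors depending on $K$, for large $N$

$$R_N\asymp\sqrt{N\ln\mathcal N(N^{-1/4})}.$$

In particular, such a body is of Q-type if and only if it is a polygon.

**Proof.** Note that $\mathcal N(t)\le c\lambda\,\mathcal N(\lambda t)$ for $\lambda\ge1$. We first show that $q(\varepsilon)^2\asymp\ln\mathcal N(\sqrt\varepsilon)$ for small $\varepsilon$.

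**I.** Divide the circle into equal closed arcs of length about $\sqrt\varepsilon/c$. Keep the first and last points of $Y$ in each arc that meets $Y$. There are $O(\mathcal N(\sqrt\varepsilon))$ such points. Their convex hull is within distance $\varepsilon/c^2$ of $K$, so it contains $K_\varepsilon$ if $c$ is large. Now (18) gives the upper bound.

**II.** Let $Z\subset Y$ be a largest $\sqrt\varepsilon$-separated set, and let $G$ be admissible of height $q=q(\varepsilon)$. Put $\lambda=1-2\varepsilon$, and let $x$ maximize

$$G(\lambda x)+\mathcal H(x)/(4q)$$

on $P$. The first term is Lipschitz on $P$. At a boundary point of $P$, the measure of largest entropy omits some point of $Z$. Mixing it with the uniform measure shows that $\mathcal H$ has infinite inward slope there. So, as in [1, Lemma 7b], the point $x$ is interior.

Let $o$ be the centre of the circle and $g(x)=1-|x-o|^2$. Then $\operatorname{tr}C_0=g(x)$. Every $C\in\mathcal C(\lambda x)$ has $\operatorname{tr}C\le g(\lambda x)\le g(x)+8\varepsilon$. Corollary 4b gives

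$$q\ge4q\lambda^2\,S(\lambda x,C_0^{-1})\ge\frac{2q\,g(x)}{g(x)+8\varepsilon}.$$

Hence $\operatorname{tr}C_0\le8\varepsilon$. By the Gibbs inequality and the separation of $Z$,

$$\mathcal H(x)\le8+\ln\sum_{z\in Z}e^{-|z-x|^2/\varepsilon}\le c.$$

Comparing $x$ with the barycentre of $Z$, we obtain $4q^2\ge\ln|Z|-c$. Together with (5), this gives the lower bound.

**III.** Theorem 7 with $\varepsilon=N^{-1/2}$ bounds $R_N$ from above. For finite $Y$, the lower bound is in Theorem 12. Otherwise $\Lambda=\ln\mathcal N(N^{-1/4})\to\infty$, and we take $\varepsilon=\Lambda^2N^{-1/2}$. Then $\ln\mathcal N(\sqrt\varepsilon)=\Lambda-O(\ln\Lambda)$. So $q(\varepsilon)^2\asymp\Lambda$, and Theorem 10 applies. Q.E.D.

**Example.** Let $Y$ consist of the points with angles $0$ and $\pm2^{-i}$, $i\ge0$. Then $R_N\asymp\sqrt{N\ln\ln N}$. Sparser sequences make $R_N/\sqrt N$ tend to infinity arbitrarily slowly.

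Our last body has the same arrangement of vertices and edges as this example. Thus the type of a body is not determined by its face structure.

**Theorem 15.** The closed convex hull $K$ of the points $(\pm2^{-i},16^{-i})$, $i\ge0$, is of Q-type, although it is not a polygon.

**Proof.** The number $q(0)$ does not depend on the position of the origin. The edges of $K$ lie on the zero lines of $1-x_2$ and of

$$g_i^\pm=8\cdot16^ix_2\mp15\cdot2^ix_1+7 .$$

On $K$ we have $x_2\ge x_1^4$, so $g_i^\pm<1$ implies $\frac25<\pm2^ix_1<\frac85$. At most two of the $g_i^\pm$ are therefore less than 1 at any point. It follows that

$$\Psi=\frac{x_1^2}{\sqrt{x_2}}-\sqrt{x_2}-\sqrt{1-x_2}+\sum_{i,\pm}\Big(1-\sqrt{g_i^\pm}\Big)_+^2$$

is bounded on $K^0$. Each term is convex. The Hessian form of the first term is at least $\frac23x_2^{-1/2}dx_1^2$. By Lemma 2, it suffices to bound $S(x,\nabla^2\Psi)$ almost everywhere.

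Let $16^{-i-1}<x_2\le16^{-i}$. Pass to the coordinates $U=2^ix_1$, $V=16^ix_2$, which does not change $S$. Then

$$c\,\nabla^2\Psi\succeq dU^2+4^{-i}dV^2+\Omega,\qquad\Omega=\sum_g\frac{dg^2}g. \tag{19}$$

The sum runs over those $g_j^\pm$ which are less than 1 at $x$. For $i=0$ it also includes $g=1-x_2$. Only indices with $|j-i|\le1$ occur.

In the new coordinates, $x$ lies in a fixed compact set. For $i\ge1$ the body near this set does not depend on $i$. Near each point of the set, the body coincides with a triangle contained in it, and the same is true for $i=0$. The barycentric coordinates $\lambda_j$ of a triangle define a measure with $C^{-1}=\sum d\lambda_j^2/\lambda_j$. By compactness, some $C\in\mathcal C(x)$ satisfies

$$C^{-1}\preceq c\,(dU^2+dV^2+\Omega).$$

If the sum $\Omega$ is not empty, then $dV^2\preceq c\,(dU^2+\Omega)$. So $C^{-1}\preceq c\,\nabla^2\Psi$ by (19).

If it is empty, then $i\ge1$ and $x$ is at distance at least $1/c$ from the boundary, in the new coordinates. A measure with mean $x$ can then put mass $16^{-i}/c$ at the point $(0,16^i)$ and spread the rest uniformly over a disc of fixed radius. Its covariance is $\succeq\operatorname{diag}(1,16^i)/c$. Again $C^{-1}\preceq c\,\nabla^2\Psi$ by (19).

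In both cases $S(x,\nabla^2\Psi)\le c$. Q.E.D.
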